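# Conditional CEM by Ranks: A Short Proof of the Tracking Theorem for Greedy Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Actor-Critic trains its actor with the conditional cross-entropy method (CCEM), which raises the likelihood of the best actions in a sample. Neumann et al. (2023, Theorem B.1) state that this update tracks a projected gradient ODE. Their proof uses five lemmas on sample quantiles and a general stochastic approximation theorem. We give a short proof that needs neither. Counting ranks gives the mean update exactly, and one inequality for squared distances gives the ODE. The published statement needs two corrections: an exceptional kind of tie changes the ODE, and the iterates need not converge to a stable equilibrium. We give counterexamples, identify the ODE in every case, and prove that the iterates approach its set of equilibria.

## 1 Introduction

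A common way to improve a policy is to sample actions, keep the best few, and make those more likely. The idea comes from the cross-entropy method (Rubinstein, 1999). Neumann et al. (2023) made it conditional on states, and their main theorem describes the ODE that the resulting actor follows.

Their analysis faces two obstacles. First, actions are selected by comparison with a sample quantile. They prove that this quantile converges, using a convex loss, a covering argument, concentration bounds and geometrically growing samples. Second, the parameters are projected. Here they differentiate the projection and invoke Borkar (2008, Chapter 2). That result concerns Lipschitz vector fields, whereas a projected field can jump at the boundary.

In this work we avoid both obstacles. An action is kept exactly when at most a fraction $\rho$ of the sample beats it, and this event has a binomial probability. No quantile has to be estimated. A projection never increases the distance to a feasible point, and the resulting inequality already determines the limiting dynamics. No projection correction has to be estimated either.

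Besides being shorter, the argument assumes less. Tracking holds for any sample sizes tending to infinity, any compact convex constraint set, and a merely continuous mean field. Both ingredients have precedents, which we discuss in Appendix A.

## 2 Background and Problem Formulation

The actor $\pi_w$ has parameters in a compact convex set $W\subset\mathbb R^m$, with Euclidean projection $\Gamma$. As in the original theorem, the critic $Q=Q_\theta$ and the proposal policy $\pi_{w'}$, $w'\in W$, are held fixed. Let $\rho\in(0,1)$ and $\psi_w(s,a)\doteq\nabla_w\ln\pi_w(a|s)$.

On step $t$, CCEM draws a state $S_t\sim\nu$ and actions $A_{t,1},\dots,A_{t,N_t}\sim\pi_{w'}(\cdot|S_t)$. Let $\hat f_t$ be the $\lceil(1-\rho)N_t\rceil$-th smallest of the values $Q(S_t,A_{t,i})$. The update is
$$
w_{t+1}=\Gamma(w_t+\alpha_tG_t),\qquad G_t\doteq\frac1{N_t}\sum_{i=1}^{N_t}I_{\{Q(S_t,A_{t,i})\ge\hat f_t\}}\,\psi_{w_t}(S_t,A_{t,i}). \tag{1}
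$$

Throughout, $S\sim\nu$, and $A,A'$ are conditionally independent draws from $\pi_{w'}(\cdot|S)$. The true threshold is $f(s)\doteq\sup\{\ell:\mathbb P(Q(s,A)\ge\ell\mid S=s)\ge\rho\}$. The ODE of Neumann et al. is
$$
\dot x=\widehat\Gamma_x\Big(\nabla_x\,\mathbb E\big[I_{\{Q(S,A)\ge f(S)\}}\ln\pi_x(A|S)\big]\Big),\qquad \widehat\Gamma_x(v)\doteq\lim_{\epsilon\downarrow0}\frac{\Gamma(x+\epsilon v)-x}{\epsilon}. \tag{2}
$$

## 3 Conditional CEM in Terms of Ranks

We describe an action by the probability that a fresh action beats it:
$$
U\doteq\mathbb P\big(Q(S,A')>Q(S,A)\mid S,A\big).
$$
In a sample of size $N$, the action is kept with probability $p_N(U)$, where
$$
p_N(u)\doteq\mathbb P\big(\mathrm{Bin}(N-1,u)\le\rho N\big)\ \xrightarrow[N\to\infty]{}\ p(u)\doteq\begin{cases}1&u<\rho,\\ 1/2&u=\rho,\\ 0&u>\rho.\end{cases} \tag{3}
$$
The limit is the law of large numbers for $u\ne\rho$, and the central limit theorem for $u=\rho$. This suggests the ODE
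$$
\dot x=\widehat\Gamma_x(g(x)),\qquad g(w)\doteq\mathbb E[p(U)\,\psi_w(S,A)]. \tag{4}
$$

Lemma 1 shows that **(4) is the original ODE (2) whenever $\mathbb P(U=\rho)=0$.** We call the remaining case a *borderline tie*. It requires an action-value that has positive probability and has mass exactly $\rho$ strictly above it. Other ties do not affect the ODE.

## 4 Theoretical Guarantees

We state the result informally here. Appendix B contains the conditions and the complete proof.

**Informal Result:** With Robbins-Monro stepsizes, growing samples, and a continuous score with bounded second moment, CCEM almost surely tracks (4). Under the original Lipschitz and sample-growth conditions, it also approaches the set of equilibria.

**Proof Sketch:** The mean update is $\mathbb E[p_N(U)\psi_w]$, which tends to $g$ by (3). For every $z\in W$,
$$
|w_{t+1}-z|^2\le|w_t-z|^2+2\alpha_t\langle G_t,w_t-z\rangle+\alpha_t^2|G_t|^2. \tag{5}
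$$
The noise vanishes when (5) is summed over a late window of time. Choosing $z$ on the path gives compactness, and varying $z$ identifies the ODE. Choosing $z$ to be a proximal point gives the claim about equilibria. ∎

The result differs from the published statement in two ways, and Appendix C shows that both are forced. First, with a borderline tie the iterates can fail to track (2). Second, the published theorem rephrases tracking as convergence to a stable equilibrium. This is false under its assumptions: the limit can be unstable, and it can fail to exist.

Like the original formal theorem, our result freezes the critic and the proposal policy.

## 5 Conclusion

The tracking theorem for CCEM follows from a binomial count and inequality (5). The same proof covers a constant sample size $N$, as used in practice, with $p_N$ replacing $p$ in the ODE.

## A Related Convergence Analyses

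Working with ranks is standard for evolution strategies. The closest result to Lemma 1 is Theorem 6 of Ollivier et al. (2017), on the consistency of rank-weighted score averages under a second-moment condition. They share weights among tied samples, so their limit differs from ours when there are ties. Binomial formulas for expected rank weights appear in Akimoto et al. (2020), and de Vries et al. (2026) give an analogue for sampling from a buffer. Lemma 1 applies this idea to the selection rule in (1). It is short because only the mean of the update has to converge.

The usual treatment of projection follows the accumulated projection corrections alongside the iterates (Kushner & Yin, 2003). Borowski & Miasojedow (2025) report a gap in the equicontinuity step of that argument and fill it for hyperrectangles. Another route uses general theorems on differential inclusions, with a Sard-type condition to obtain stationarity (Majewski et al., 2018; Davis et al., 2020). Our proof uses no correction process, set-valued limit or Sard condition.

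We borrow two other ideas. Characterizing a flow by its squared distances to test points is the idea behind integral solutions (Bénilan, 1972) and evolution variational inequalities (Ambrosio et al., 2008). Testing (5) at a proximal point is the Moreau envelope argument of Davis & Drusvyatskiy (2019). We prove what we need from both.

## B Convergence Analysis of the Actor

We give the definitions and assumptions, prove the theorem, and then prove its lemmas. Tracking uses only Lemmas 1 and 2.

### B.1 Notation and Definitions

Let $D$ be the diameter of $W$, and let $\|\cdot\|_\infty$ be the supremum norm on $W$. The projection satisfies
$$
\langle y-\Gamma(y),z-\Gamma(y)\rangle\le0\qquad(y\in\mathbb R^m,\ z\in W). \tag{6}
$$
Hence $|\Gamma(y)-z|\le|y-z|$, and squaring gives (5). Define
$$
g_N(w)\doteq\mathbb E[p_N(U)\psi_w(S,A)],\qquad J_N(w)\doteq\mathbb E\Big[p_N(U)\ln\frac{\pi_w(A|S)}{\pi_{w'}(A|S)}\Big],
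$$
and define $J$ likewise with $p$. The denominator keeps these objectives finite and does not affect their gradients.

**Definition 1.** A *solution* on $[0,T]$ is an absolutely continuous $x:[0,T]\to W$ satisfying (4) almost everywhere. The set of *equilibria* is $\mathcal E\doteq\{w\in W:\widehat\Gamma_w(g(w))=0\}$.

**Definition 2.** Let $\tau_t\doteq\sum_{i<t}\alpha_i$, and let $\bar w(\tau)\doteq w_t$ on $[\tau_t,\tau_{t+1})$. The iterates *track* the ODE if, for every $T>0$,
$$
\lim_{r\to\infty}\ \inf_{x\text{ a solution}}\ \sup_{0\le\tau\le T}|\bar w(r+\tau)-x(\tau)|=0.
$$

### B.2 Assumptions

Let $\mathcal F_t$ be generated by $w_0$ and all samples drawn before step $t$.

**Assumption 1.** Given $\mathcal F_t$, the state $S_t$ has law $\nu$. Given also $S_t$, the actions are i.i.d. from $\pi_{w'}(\cdot|S_t)$.

**Assumption 2.** The deterministic schedules satisfy $\alpha_t>0$, $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $N_t\to\infty$.

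**Assumption 3.** The score $\psi_w(s,a)$ is continuous in $w$, and $B^2\doteq\sup_{w\in W}\mathbb E|\psi_w(S,A)|^2<\infty$.

The next assumption is not needed for tracking.

**Assumption 4.** The score is Lipschitz in $w\in W$ with constant $\Lambda(s,a)$, where $\mathbb E\Lambda(S,A)\le L$ for some $L\in(0,\infty)$. The sequence $N_t$ is nondecreasing, and $\sum N_t^{-1/2}<\infty$.

These conditions follow from Assumptions 1–3, 6 and 7 of Neumann et al., with their Assumption 6 applied at the lowest threshold. We read their moment bound and Lipschitz constant as their proof does in observations B5 and B2, where both pass through the average over states and actions. We do not use their Assumptions 4, 5 and 8, or smoothness of $\partial W$.

### B.3 Main Theorem

**Theorem B.1.** *Under Assumptions 1–3, the following hold almost surely.*

**(a)** *The iterates (1) track the ODE (4), which is (2) when $\mathbb P(U=\rho)=0$. If $g$ is Lipschitz, the solution in Definition 2 can be taken to be the unique one with $x(0)=\bar w(r)$.*

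**(b)** *If Assumption 4 also holds, then $\operatorname{dist}(w_t,\mathcal E)\to0$.*

**Proof of (a).** Lemma 1 gives the agreement of the two ODEs. It also shows that $M_t\doteq G_t-g_{N_t}(w_t)$ is a martingale difference, with $\mathbb E|M_t|^2\le\mathbb E|G_t|^2\le B^2$. The series
$$
\sum_t\alpha_tM_t,\qquad\sum_t\alpha_t\langle M_t,w_t\rangle,\qquad\sum_t\alpha_t^2|G_t|^2 \tag{7}
$$
therefore converge almost surely: the first two are $L^2$-bounded martingales, and the third has finite mean. Fix an outcome on which they converge.

Take any $T$ and any $r_k\to\infty$, and put $y_k\doteq\bar w(r_k+\cdot)$. Given $0\le\sigma\le\tau\le T$, let $i,j$ satisfy $r_k+\sigma\in[\tau_i,\tau_{i+1})$ and $r_k+\tau\in[\tau_j,\tau_{j+1})$. Summing (5) over $i\le t<j$ gives, for all $z\in W$,
$$
|y_k(\tau)-z|^2\le|y_k(\sigma)-z|^2+2\int_\sigma^\tau\langle g(y_k),y_k-z\rangle+\varepsilon_k. \tag{8}
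$$
The error has three sources:

- The noise contributes $\sum_{i\le t<j}\big(2\alpha_t\langle M_t,w_t-z\rangle+\alpha_t^2|G_t|^2\big)$, which is controlled by the tails of (7).
- Replacing $g_{N_t}$ by $g$ costs at most $2D(T+\alpha_i)\sup_{t\ge i}\|g_{N_t}-g\|_\infty$, which vanishes by Lemma 1.
- Moving the endpoints of the integral costs at most $2BD(\alpha_i+\alpha_j)$.

Thus we can take $\varepsilon_k\to0$ independently of $\sigma,\tau,z$. By Lemma 2, a subsequence of $y_k$ converges uniformly to a solution. Since $r_k$ was arbitrary, the iterates track the ODE.

Now suppose that $g$ is $L$-Lipschitz. The noiseless recursion $w\mapsto\Gamma(w+g(w)/k)$, interpolated with time step $1/k$, also satisfies (8). So Lemma 2 gives a solution from every initial point.

For any solution, put $y=x+\epsilon g(x)$ in (6), divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\langle g(x)-\dot x,z-x\rangle\le0$ for all $z\in W$. Testing two solutions against each other yields $\frac{d}{d\tau}|x-\tilde x|^2\le2L|x-\tilde x|^2$. Hence solutions are unique, and moving the initial point to $\bar w(r)$ multiplies the tracking error by at most $1+e^{LT}$. ∎

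**Proof of (b).** Define
$$
V_t(w)\doteq\max_{z\in W}\{J_{N_t}(z)-L|z-w|^2\},\qquad\Delta_t\doteq V_t-J_{N_t}\ge0.
$$
Define $\Delta$ in the same way from $J$. It is continuous, and $\Delta_t\to\Delta$ uniformly by Lemma 1.

Since $g_{N_t}$ is $L$-Lipschitz, the expression in braces is strictly concave in $z$. Its maximizer is therefore unique and continuous in $w$. Let $z_t$ be the maximizer at $w_t$, which is $\mathcal F_t$-measurable. Inequality (5) at $z_t$ gives
$$
V_t(w_{t+1})\ge V_t(w_t)+2L\alpha_t\langle G_t,z_t-w_t\rangle-L\alpha_t^2|G_t|^2.
$$
The Lipschitz bound also gives
$$
\langle g_{N_t}(w_t),z_t-w_t\rangle\ge J_{N_t}(z_t)-J_{N_t}(w_t)-L|z_t-w_t|^2=\Delta_t(w_t).
$$
Taking expectations, we obtain
$$
2L\alpha_t\,\mathbb E\Delta_t(w_t)\le\mathbb EV_{t+1}(w_{t+1})-\mathbb EV_t(w_t)+\|J_{N_{t+1}}-J_{N_t}\|_\infty+LB^2\alpha_t^2.
$$
The right side has bounded partial sums, by $|V_t|\le BD$ and Lemma 3. So $\sum\alpha_t\Delta_t(w_t)<\infty$ almost surely.

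Suppose $w_{t_k}\to w^*$. By the proof of (a), a subsequence of $y_k=\bar w(\tau_{t_k}+\cdot)$ converges uniformly on $[0,1]$ to a continuous path starting at $w^*$. Moreover,
$$
\int_0^1\Delta(y_k)\le\sum_{t\ge t_k}\alpha_t\Delta_t(w_t)+\sup_{t\ge t_k}\|\Delta_t-\Delta\|_\infty\to0.
$$
Hence $\Delta(w^*)=0$, so $w^*$ maximizes $J(z)-L|z-w^*|^2$ on $W$. It follows that $\langle g(w^*),z-w^*\rangle\le0$ for all $z\in W$. Thus $\Gamma(w^*+\epsilon g(w^*))=w^*$ for all $\epsilon>0$, and $w^*\in\mathcal E$. Compactness of $W$ finishes the proof. ∎

By (7), $|w_{t+1}-w_t|\le\alpha_t|G_t|\to0$. So (a) also holds for linear interpolation, and in (b) the iterates converge to a single equilibrium whenever $\mathcal E$ is finite.

### B.4 Proof of Lemma 1: The Mean Update

**Lemma 1.** *Under Assumptions 1 and 3:*

1. *$\mathbb E[G_t|\mathcal F_t]=g_{N_t}(w_t)$ and $\mathbb E[|G_t|^2|\mathcal F_t]\le B^2$.*
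2. *The fields $g_N=\nabla J_N$ and $g=\nabla J$ are continuous and bounded by $B$. Both $g_N\to g$ and $J_N\to J$ uniformly on $W$.*
3. *$p(U)=I_{\{Q(S,A)\ge f(S)\}}$ whenever $U\ne\rho$.*

**Proof.** (1) Write $N=N_t$. A sampled value is at least the $\lceil(1-\rho)N\rceil$-th smallest exactly when at most $N-\lceil(1-\rho)N\rceil=\lfloor\rho N\rfloor$ values strictly exceed it. This holds with or without ties. Given the state and that action, the number of larger values is $\mathrm{Bin}(N-1,U)$. So every summand in (1) has conditional mean $g_N(w_t)$. The moment bound follows from $|G_t|^2\le N^{-1}\sum_i|\psi_{w_t}(S_t,A_{t,i})|^2$.

(2) Cauchy-Schwarz bounds both fields by $B$. Together with (3) and bounded convergence, it gives
$$
\|g_N-g\|_\infty\le B\,\big(\mathbb E|p_N(U)-p(U)|^2\big)^{1/2}\to0.
$$
The scores are bounded in $L^2$, hence uniformly integrable, so their continuity passes to $g_N$ and $g$. Integrating along a segment and applying Fubini's theorem gives
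$$
J_N(w)-J_N(v)=\int_0^1\langle g_N(v+\lambda(w-v)),w-v\rangle\,d\lambda,
$$
and likewise for $J$. Since $J_N(w')=J(w')=0$, the remaining claims follow.

(3) Fix the state $s$, and write $q=Q(s,A)$ and $Q'=Q(s,A')$. If $q<f(s)$, some $\ell>q$ has $\mathbb P(Q'\ge\ell)\ge\rho$, so $U\ge\rho$. If $q\ge f(s)$, every $\ell>q$ has $\mathbb P(Q'\ge\ell)<\rho$, and letting $\ell\downarrow q$ gives $U\le\rho$. ∎

### B.5 Proof of Lemma 2: From Distances to the ODE

**Lemma 2.** *Let $g$ be continuous with $|g|\le B$. Suppose measurable paths $y_k:[0,T]\to W$ satisfy (8) for all $\sigma\le\tau$ and $z\in W$, with $\varepsilon_k\to0$. Then a subsequence converges uniformly to a solution.*

**Proof.** Taking $z=y_k(\sigma)$ gives
$$
|y_k(\tau)-y_k(\sigma)|^2\le2BD(\tau-\sigma)+\varepsilon_k.
$$
Choose a subsequence that converges at every rational time. By this bound it is uniformly Cauchy. Its limit $x$ satisfies (8) with no error term.

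Take $z=x(\sigma)$, and let $R=\sup_{[\sigma,\tau]}|x-x(\sigma)|$. Then $R^2\le2B(\tau-\sigma)R$, so $x$ is Lipschitz.

Fix $\sigma\in(0,T)$ at which $x$ is differentiable. Write $w=x(\sigma)$, $v=\dot x(\sigma)$ and $n=g(w)-v$. Differentiating the limiting inequality at $\tau=\sigma$ gives
$$
\langle n,z-w\rangle\le0\qquad(z\in W).
$$
In particular, $\langle n,x(\cdot)\rangle$ is maximal at $\sigma$, so $\langle n,v\rangle=0$. For $z\in W$ and $\epsilon>0$, these two facts give
$$
|z-w-\epsilon g(w)|^2\ge|z-w-\epsilon v|^2+\epsilon^2|n|^2.
$$
At $z=x(\sigma+\epsilon)$, the left side is $\epsilon^2|n|^2+o(\epsilon^2)$. At the nearest point $z=\Gamma(w+\epsilon g(w))$, it is no larger. Therefore $\Gamma(w+\epsilon g(w))=w+\epsilon v+o(\epsilon)$, which says that $v=\widehat\Gamma_w(g(w))$. ∎

### B.6 Supporting Lemma for Part (b)

**Lemma 3.** *Under Assumptions 3 and 4, $\sum_t\|J_{N_{t+1}}-J_{N_t}\|_\infty<\infty$.*

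**Proof.** The Berry-Esseen theorem says that the distribution function of a standardized $\mathrm{Bin}(n,u)$ variable is within $c/\sqrt{nu(1-u)}$ of the standard normal distribution function $\Phi$, for an absolute constant $c$. Hence, uniformly for $u\in[\rho/2,(1+\rho)/2]$,
$$
p_N(u)=\Phi\Big(\frac{\sqrt{N-1}\,(\rho-u)}{\sqrt{u(1-u)}}\Big)+O(N^{-1/2}).
$$
Uniformly over the remaining $u$, Chebyshev's inequality gives $p_N(u)=p(u)+O(1/N)$. In both cases the leading term lies in $[0,1]$ and is monotone in $N$. Since $\sum N_t^{-1/2}<\infty$,
$$
K\doteq\sup_u\sum_t|p_{N_{t+1}}(u)-p_{N_t}(u)|<\infty.
$$
Finally, $|\ln(\pi_w/\pi_{w'})|\le D(|\psi_{w'}|+\Lambda D)$ for all $w\in W$. The sum in the lemma is therefore at most $KD(B+LD)$. ∎

## C Counterexamples to the Uncorrected Statement

These examples are not part of the proof. Each takes $\rho=1/2$, $w'=0$, $\alpha_t=1/(t+2)$ and $N_t=2^{t+1}$. In each, the score is bounded and uniformly Lipschitz. The critic is bounded, attains its maximum with positive probability, and has a unique median under every $\pi_w$. Thus all the assumptions of Neumann et al. hold.

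**Example 1: a borderline tie changes the ODE.** Take one state, actions $a\in[-1,1]$, $W=[-\frac12,\frac12]$, and
$$
\pi_w(a)=\tfrac12(1+wa),\qquad Q(a)=\min\{\max\{a,0\},\tfrac12\}.
$$
Here $f=0$, so the indicator in (2) is identically one. The field in (2) is $\frac12\int_{-1}^1\frac{a}{1+wa}\,da$, which is negative for $w>0$.

However, $U=\frac12$ for all $a\le0$, so $g(0)=\frac14-\frac18>0$. Since $J$ is strictly concave, Theorem B.1(b) gives $w_t\to w^*$, where $w^*>0$ is its maximizer. Near $w^*$, solutions of (2) move left at a speed bounded away from zero. The iterates therefore do not track (2).

**Example 2: the limit can be unstable.** Keep the same spaces, and take
$$
\pi_w(a)=\tfrac12(1+w^3a),\qquad Q(a)=\min\{a,\tfrac12\}.
$$
There is no borderline tie, and $g(w)=\frac12\int_0^1\frac{3w^2a}{1+w^3a}\,da>0$ for $w\ne0$. So $\mathcal E=\{0,\frac12\}$. The point $0$ is unstable, since every solution starting to its right reaches $\frac12$.

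But $|\psi_w|\le2|w|$, so $\alpha_t|G_t|\le|w_t|$. From any $w_0\le0$ the iterates stay nonpositive, and by Theorem B.1(b) they converge to $0$.

**Example 3: the limit can fail to exist.** Take states $s\ge1$ with probabilities $\nu_s=9\cdot10^{-s}$, actions $\{0,1,2\}$, $Q(s,a)=a$ and $W=[-\frac14,\frac14]$. For numbers $\delta_s\in(0,\frac1{10})$, let
$$
\pi_w(2|s)=\tfrac12+\delta_s,\qquad\pi_w(1|s)=\tfrac14e^{(-1)^sw},
$$
with the remaining mass on action $0$. There is no borderline tie, and $g\equiv0$. Uniformly in $w$ and in the choice of the $\delta_s$,
$$
g_N(w)=\tfrac14\sum_r(-1)^r\nu_r\,p_N(\tfrac12+\delta_r)+O\big(p_N(\tfrac34)\big).
$$

We choose the $\delta_s$ inductively. Given $\delta_1,\dots,\delta_{s-1}$, take a finite block $\mathcal I_s$ of consecutive steps, after all earlier blocks, with $\sum_{t\in\mathcal I_s}\alpha_t\ge s/\nu_s$. By (3), we can place it so late that the terms $r<s$ and the remainder total at most $\nu_s/36$ in absolute value on it. Since each $p_N$ is continuous and $p_N(\frac12)\ge\frac12$, we can then choose $\delta_s$ so that $p_{N_t}(\frac12+\delta_s)\ge\frac25$ on $\mathcal I_s$.

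The terms $r>s$ total at most $\nu_s/36$ in absolute value. Hence $(-1)^sg_{N_t}\ge\nu_s/25$ on $W$ for $t\in\mathcal I_s$. Sum (5) over $\mathcal I_s$ with $z=(-1)^s/4$, and use (7). Almost surely, as $s\to\infty$,
$$
\frac{2s}{25}\,\min_{t\in\mathcal I_s}\big|w_t-(-1)^s/4\big|\le D^2+o(1).
$$
Both endpoints of $W$ are therefore limit points of $w_t$.
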